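\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}
\title{Hardness of Computing the Inverse Moments of One-Sided Correlated Gram Matrices with Non-Gaussian Rows}
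\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverse moments of the Gram matrix $\bH^*\bL\bH$ are known in closed form when $\bH$ is standard complex Gaussian. We determine how far the Gaussian assumption can be relaxed. Fix the number of columns of $\bH$, the law of its $n$ i.i.d.\ rows and the order of the moment, and assume that the moment is finite for large $n$. For every non-Gaussian law, computing the moment within $n^{-n}$ is \#P-hard, even for Hermitian $\bL$ in an arbitrarily small fixed neighborhood of the identity. For every Gaussian law with rational mean and covariance, the same task takes polynomial time when $\|\bL-\bI\|\le1/2$. Under the randomized exponential time hypothesis, every non-Gaussian law also forces the worst-case cost of accuracy $\varepsilon$ to grow as a power of $1/\varepsilon$, as the cost of Monte Carlo simulation does. These results extend to the linear minimum mean square error (LMMSE) and to the ergodic mutual information, provided that they are finite and that the support of the law spans the whole space.
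\end{abstract}

\section{Introduction and basic assumptions}

Many performance metrics in estimation and wireless communications are averages over a random Gram matrix $\bS=\bH^*\bL\bH$, where $\bH$ is a random $n\times m$ matrix and $\bL$ is a fixed positive definite matrix. The mean square error of the best linear unbiased estimator (BLUE) in colored noise, for example, is the inverse moment $\E\Tr\bS^{-1}$. Such an average can be simulated, approximated by a large system limit, or computed from an exact formula. Simulation needs a number of trials of order $\varepsilon^{-2}$ to reach accuracy $\varepsilon$, and a large system limit leaves an error that is fixed by the dimensions. An exact formula has neither drawback.

Exact formulas are available when the entries of $\bH$ are independent and identically distributed (i.i.d.) standard complex Gaussian variables. The mutual information was obtained in \cite{alfano} and the first inverse moment in \cite{marzetta}. Elkhalil, Kammoun, Al-Naffouri and Alouini \cite{elkhalil} expressed the inverse moments of order up to $\min(m,n-m)$ through the eigenvalues of $\bL$, assumed distinct, and their logarithms. They used the result in place of Monte Carlo simulation in several estimation problems. For general non-Gaussian laws, the literature offers large system limits \cite{silverstein}, corrections involving the fourth cumulant \cite{hachem,nongaussian}, and finite-dimensional bounds for $\bL=\bI$ \cite{mourtada}. For i.i.d.\ entries, the large system limit is the same as in the Gaussian case. It is therefore natural to hope that the formula of \cite{elkhalil} has a counterpart for at least some other models, such as Nakagami fading or constant-modulus pilots.

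We show that, under standard complexity assumptions, there is no such model with i.i.d.\ non-Gaussian rows. Fix $m$, the order of the moment, and the law of the rows, and suppose that the moment is finite for large $n$. The input is a Hermitian matrix $\bL$ close to the identity. If the law is not Gaussian, computing the moment within $n^{-n}$ is \#P-hard, that is, at least as hard as counting the solutions of a Boolean formula. If the law is Gaussian with rational mean and covariance, the task takes polynomial time (Theorem~\ref{th:dichotomy}). Under the randomized exponential time hypothesis, every non-Gaussian law has an exponent $\alpha>0$ such that accuracy $\varepsilon$ cannot be reached in time $\varepsilon^{-\alpha}$ times a polynomial in the input length (Theorem~\ref{th:eth}). The law need not have a density, a symmetry or a finite variance.

The closest earlier hardness results concern spin systems. For $m=1$ and uniform $\pm1$ entries, $\E e^{-t\bS}$ is an Ising partition function, whose evaluation is \#P-hard \cite{jerrum}. Complete classifications are known for systems with finitely many spin values and a fixed interaction \cite{goldberg}. Averages of products of many inner products are hard even for Gaussian vectors \cite{moore}, so they do not separate the Gaussian law from the others. In quantum computation, a single non-Gaussian operation is known to make Gaussian operations universal \cite{lloyd}, and our theorem is similar in spirit. We are not aware of an earlier classification of this kind for Gram matrices.

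The proof has to handle a matrix inverse, which does not factor over the rows, and a law about which nothing is known except that it is not Gaussian. For the first point we use a form of Cayley's identity \cite{cayley}, which turns the inverse moment into a \emph{positive} mixture of scalar Laplace transforms. For the second we combine rows with roots of unity so that a single nonzero cumulant survives. The other tools are standard: polynomial interpolation \cite{valiant}, the encoding of formulas by edge labelings \cite{holant}, and Curticapean's block interpolation \cite{curticapean}.

Section II states the problem and develops the main results. Section III applies them to linear estimation, mutual information and Monte Carlo simulation, and Section IV concludes. The longer proofs are in the appendices.

\emph{Notations:} Matrices and vectors are written in bold. We write $\bA^t$, $\bA^*$ and $\|\bA\|$ for the transpose, the conjugate transpose and the spectral norm, $\lambda_{\min}$ for the smallest eigenvalue, and $\bA\oplus\bB$ for a block diagonal matrix. The symbol $[\xi_1\cdots\xi_m]P$ is the coefficient of $\xi_1\cdots\xi_m$ in $P$, and $\mathfrak S_m$ is the group of permutations of $\{1,\dots,m\}$. A law on $\C^m$ is called Gaussian if it is Gaussian on $\mathbb R^{2m}$, with any mean and any, possibly singular, covariance.

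\section{Complexity of the Exact Moments}

Fix integers $m\ge1$ and $r\ge0$, a rational $z\ge0$, and a probability law $\nu$ on row vectors $\bh\in\C^m$. Let $\bH$ have $n$ independent rows with law $\nu$, put $\bS=\bH^*\bL\bH$, and define
\begin{equation}\label{eq:F}
F(\bL)=\begin{cases}\E\Tr(z\bI_m+\bS)^{-r},& r\ge1,\\ -\E\log\det(z\bI_m+\bS),& r=0.\end{cases}
\end{equation}
For $z=0$ and $r\ge1$, this is $m\mu_{\bL}(-r)$ in the notation of \cite{elkhalil}. The trace is $+\infty$ if the matrix is singular.

\begin{assumption}\label{as}
The support of $\nu$ spans $\C^m$ over $\C$, $(r,z)\ne(0,0)$, and $F(\bI_{n_0})$ is finite for some $n_0\ge1$.
\end{assumption}

Finiteness is automatic if $r\ge1$ and $z>0$. If $r=0$, it means that $\E\log(1+\|\bh\|)<\infty$. In all cases it implies that $F(\bL)$ is finite for every positive definite $\bL$ of size $n\ge n_0$.

\begin{definition}
Fix $\delta\in(0,1/2]$. A matrix $\bL$ is \emph{admissible} if it is Hermitian of size $n\ge n_0$, its entries have rational real and imaginary parts, and $\|\bL-\bI_n\|\le\delta$. Its length in bits is denoted by $|\bL|$.
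\end{definition}

The parameters $\nu,m,r,z,\delta$ are not part of the input, and algorithms may depend on them. Unless stated otherwise, constants depend only on these parameters.

\subsection{Reduction to a Scalar Quadratic Form}

We will find the hard quantities among the Taylor coefficients of $F$ at the identity. These coefficients are well behaved even when $\nu$ has heavy tails.

\begin{lemma}\label{lem:analytic}
Under Assumption~\ref{as} and for $n\ge n_0$, the function $G(\bY)=F(\bI_n-\bY)-F(\bI_n)$ extends holomorphically to all complex matrices with $\|\bY\|<1$. There is a constant $K$ such that $|G(\bY)|\le K$ for $\|\bY\|\le1/2$. Consequently, $G$ is $4K$-Lipschitz on $\|\bY\|\le1/4$, and
\begin{equation}\label{eq:taylor}
G(\bY)=\sum_{j\ge1}P_j(\bY),\qquad |P_j(\bY)|\le K(2\|\bY\|)^j,
\end{equation}
where $P_j$ is a homogeneous polynomial of degree $j$ in the entries of $\bY$.
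\end{lemma}

\begin{proof}
The matrix $\bM=z\bI_m+\bH^*\bH$ is almost surely invertible. Put $\bT=\bM^{-1/2}\bH^*\bY\bH\bM^{-1/2}$, so that $\|\bT\|\le\|\bY\|$. Then $G=\E\,G_{\bH}$, where
\[
G_{\bH}(\bY)=\begin{cases}\Tr\big(\bM^{-1/2}(\bI_m-\bT)^{-1}\bM^{-1/2}\big)^r-\Tr\bM^{-r},& r\ge1,\\ -\Tr\log(\bI_m-\bT),& r=0.\end{cases}
\]
This function is holomorphic, and for $\|\bY\|\le t<1$ it satisfies
\begin{equation}\label{eq:dom}
|G_{\bH}(\bY)|\le 2m(1-t)^{-r-1}\lambda_{\min}(\bM)^{-r}.
\end{equation}
Deleting all but $n_0$ rows cannot increase $\lambda_{\min}(\bM)$, so the mean of the right-hand side is bounded independently of $n$. This gives holomorphy and the bound $K$. The remaining claims are Cauchy's estimates.
\end{proof}

For $m\ge2$, the polynomials $P_j$ are averages of noncommuting matrix products, and cancellations are hard to rule out. We remove this difficulty by spending $m$ rows on an alternating sum. Let $\bH_0$ consist of the first $m$ rows of $\bH$, and $\bH_1$ of the others. For $\sigma\in\mathfrak S_m$ and $\xi\in\C^m$, let $\bX_\sigma(\xi)$ be the $m\times m$ matrix with $\xi_i$ in position $(i,\sigma(i))$ and zeros elsewhere. For a complex square matrix $\bA$ of size $n-m$, put
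\begin{equation}\label{eq:D}
D_k(\bA)=\sum_{\sigma\in\mathfrak S_m}\sgn(\sigma)\,[\xi_1\cdots\xi_m]\,P_{m+k}\big(\bX_\sigma(\xi)\oplus\bA\big).
\end{equation}
For a column vector $\bv\in\C^m$, define the weight
\begin{equation}\label{eq:w}
w(\bv)=\frac{(m-1)!}{\pi^m\,(\max(r-1,0))!}\,\|\bv\|^{2r}e^{-z\|\bv\|^2}\,\E\Big[|\det\bH_0|^2e^{-\|\bH_0\bv\|^2}\Big]\in[0,\infty].
\end{equation}

\begin{proposition}\label{pr:cayley}
Let Assumption~\ref{as} hold, with $n\ge n_0$ and $n>m$. For every $k\ge0$,
\begin{equation}\label{eq:cayley}
D_k(\bA)=\frac{(-1)^{m-1}}{k!}\int_{\C^m}w(\bv)\,\E\Big[e^{-\|\bx\|^2}(\bx^*\bA\bx)^k\Big]d\bv,\qquad \bx=\bH_1\bv,
\end{equation}
and the integral converges absolutely.
\end{proposition}

\begin{proof}
The proof is in Appendix A.
\end{proof}

The coordinates of $\bx$ are i.i.d.\ copies of $\bh\bv$, and the factor $e^{-\|\bx\|^2}$ only changes their common law. Put $L(\bv)=\E e^{-|\bh\bv|^2}$, and let $\nu_{\bv}$ be the law of $x=\bh\bv$ reweighted by $e^{-|x|^2}/L(\bv)$. It has moments of all orders. Let $\kappa_{p,q}(\bv)$ be the joint cumulant, under $\nu_{\bv}$, of $p$ copies of $x$ and $q$ copies of $\bar x$. The next lemma is the only step of the reduction that uses non-Gaussianity.

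\begin{lemma}\label{lem:cumulant}
Suppose that $\nu$ satisfies Assumption~\ref{as} and is not Gaussian. There are $p,q\ge0$ with $d=p+q\ge3$, an open ball $U\subset\C^m$ and $\eta\in(0,1]$ such that $w$, $L$ and $|\kappa_{p,q}|$ are all at least $\eta$ on $U$.
\end{lemma}

\begin{proof}
Every real linear functional of $\bh$ has the form $\operatorname{Re}(\bh\bv)$. Hence $\bh\bv_0$ is not Gaussian for some $\bv_0\ne0$. The law $\nu_{\bv_0}$ has an everywhere finite moment generating function. If all its cumulants of order at least three vanished, it would be Gaussian. It would then have, on some real affine subspace of $\C$, a density equal to the exponential of a quadratic polynomial. Multiplication by $L(\bv_0)e^{|x|^2}$ preserves this form, so $\bh\bv_0$ would be Gaussian too. Therefore $\kappa_{p,q}(\bv_0)\neq0$ for some $p+q\ge3$.

The functions $x^a\bar x^be^{-|x|^2}$ are bounded and continuous, so $L$ and $\kappa_{p,q}$ are continuous in $\bv$. Since the support of $\nu$ spans $\C^m$, the matrix $\bH_0$ lies with positive probability in a compact set of invertible matrices. Thus $w$ is bounded below by a positive number near $\bv_0$.
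\end{proof}

\subsection{Encoding of a Boolean Formula}

In this subsection $\nu$ is not Gaussian, and $p,q,d$ are given by Lemma~\ref{lem:cumulant}. Consider a 3-CNF formula with $N\ge n_0$ literal occurrences, numbered clause after clause, in which every variable occurs. Let $\tau$ be a permutation of $\{1,\dots,N\}$ with one cycle for each variable, running through the occurrences of that variable.

Form a bipartite multigraph with left nodes $u_1,\dots,u_N$, right nodes $u'_1,\dots,u'_N$ and edge colors $1,\dots,d$. Join $u_i$ to $u'_{i-1}$ by an edge of color $2$ (indices are taken modulo $N$), to $u'_{\tau(i)}$ by an edge of color $3$, and to $u'_i$ by one edge of each remaining color. The graph is connected, each node meets exactly one edge of each color, and the number of edges is
\[
k=dN.
\]
We label the edges by elements of $\mathcal A=\{0,1\}^2$. Given a list $R_u\subseteq\mathcal A^d$ for each node $u$, a labeling is \emph{valid} if at every node $u$ the incident labels, in the order of their colors, belong to $R_u$. Let $Z$ be the number of valid labelings.

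The formula determines the following lists. The node $u'_i$ requires all its edges to carry the same label, say $(t_i,o_i)$. The node $u_i$ then sees $(t_i,o_i)$, $o_{i-1}$ and $t_{\tau(i)}$, and it requires that:
\begin{itemize}
\item $t_i=t_{\tau(i)}$;
\item $o_i$ is the value of literal $i$ under $t_i$ if $i$ is first in its clause, and otherwise the OR of this value and $o_{i-1}$;
\item $o_i=1$ if $i$ is last in its clause.
\end{itemize}
The bits $t_i$ thus describe an assignment and determine the bits $o_i$. For these lists, $Z$ is the number of satisfying assignments.

We next turn arbitrary lists into matrices. Let $\ell\ge2$ be an integer, and consider the group
\[
\mathcal G=\{g\in\C^d:\ g_1^\ell=\dots=g_d^\ell=1,\ \ g_1g_2\cdots g_d=1\},\qquad|\mathcal G|=\ell^{d-1}.
\]
Index the coordinates of $\bx$ by the triples $(u,\rho,g)$, where $u$ is a node, $\rho\in\mathcal A^d$ and $g\in\mathcal G$. This fixes
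\begin{equation}\label{eq:n}
n=m+2N\,4^d\ell^{d-1}.
\end{equation}
At a left node, let $x^{[c]}$ mean $x$ for $c\le p$ and $\bar x$ for $c>p$. At a right node, use the opposite convention. For a color $c$ and a label $s\in\mathcal A$, put
\[
y_{u,c,s}=\sum_{\rho\in R_u:\ \rho_c=s}\ \sum_{g\in\mathcal G}g_c\,x^{[c]}_{u,\rho,g}.
\]
For an edge $e$ of color $c$ with endpoints $u,u'$, put
\begin{equation}\label{eq:Q}
Q_e=\sum_{s\in\mathcal A}y_{u,c,s}\,y_{u',c,s}=\bx^*\bA_e\bx.
\end{equation}
The matrix $\bA_e$ exists because, in each product, one factor is linear in $\bx$ and the other in $\bar\bx$. Its entries have modulus at most one.

Following \cite{curticapean}, split the edges into $\lceil k/(\ell-1)\rceil$ blocks $E_j$ of sizes $1\le k_j\le\ell-1$. Let $\Omega$ be the set of vectors $\omega$ with $\omega_j^{k_j+1}=1$ for all $j$, and define
\begin{align}
\bA(\omega)&=\sum_j\omega_j\sum_{e\in E_j}\bA_e,\nonumber\\
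W&=\sum_{\sigma\in\mathfrak S_m}\frac{\sgn(\sigma)}{2^m|\Omega|}\sum_{\xi\in\{\pm1\}^m}\sum_{\omega\in\Omega}\Big(\prod_i\xi_i\prod_j\omega_j\Big)P_{m+k}\big(\bX_\sigma(\xi)\oplus\bA(\omega)\big).\label{eq:W}
\end{align}

\begin{proposition}\label{pr:count}
Suppose that $\nu$ satisfies Assumption~\ref{as} and is not Gaussian. For any lists $R_u$, we have $W=(-1)^{m-1}Z\,\Theta$, where
\begin{equation}\label{eq:Theta}
\Theta=\ell^{2N(d-1)}\int_{\C^m}w(\bv)L(\bv)^{n-m}|\kappa_{p,q}(\bv)|^{2N}d\bv.
\end{equation}
The number $\Theta$ is finite and does not depend on the lists. Moreover, $\Theta\ge2^{-C_1n}$ for a constant $C_1$ independent of $N$ and $\ell$.
\end{proposition}

\begin{proof}
The proof is in Appendix B.
\end{proof}

The integral $\Theta$ never has to be evaluated. It cancels when $W$ is divided by its value for lists with $Z=1$.

\subsection{Lower Bounds and the Gaussian Exception}

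Formula \eqref{eq:W} involves Taylor coefficients at non-Hermitian matrices. They can be recovered from approximate values of $F$ at admissible matrices with a loss of only $O(n)$ bits.

\begin{proposition}\label{pr:reduction}
Suppose that $\nu$ satisfies Assumption~\ref{as} and is not Gaussian. There are a constant $C$ and an algorithm with the following property. Given $\ell\ge2$ and a 3-CNF formula with $N\ge n_0$ literal occurrences, it counts the satisfying assignments in time
\[
\ell^{\lceil dN/(\ell-1)\rceil}\,n^{O(1)},
\]
with $n$ as in \eqref{eq:n}, using an oracle that returns $F(\bL)$ within $2^{-Cn}$. Every queried matrix is admissible, has size $n$ and length $n^{O(1)}$, and has $O(\ell^{d-1})$ nonzero entries per row.
\end{proposition}

\begin{proof}
The proof is in Appendix C.
\end{proof}

In the other direction, Gaussian laws with rational parameters are easy. This includes real, improper and noncentral laws, which are outside the scope of \cite{elkhalil}.

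\begin{proposition}\label{pr:gauss}
Suppose that $\nu$ satisfies Assumption~\ref{as} and is Gaussian with rational mean and covariance. For admissible $\bL$, the value $F(\bL)$ can be computed within $n^{-n}$ in deterministic time $|\bL|^{O(1)}$.
\end{proposition}

\begin{proof}
The proof is in Appendix D.
\end{proof}

Together, the two propositions give the classification.

\begin{theorem}\label{th:dichotomy}
Fix $\nu,m,r,z$ satisfying Assumption~\ref{as}, and fix $\delta\in(0,1/2]$. Consider the problem of computing $F(\bL)$ within $n^{-n}$ for admissible $\bL$.
\begin{enumerate}
\item If $\nu$ is not Gaussian, the problem is \#P-hard under polynomial-time Turing reductions.
\item If $\nu$ is Gaussian with rational mean and covariance, the problem is solvable in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
Counting the satisfying assignments of a 3-CNF formula is \#P-complete \cite{valiant}. Apply Proposition~\ref{pr:reduction} with $\ell=dN+1$. Then $n=O(N^d)$, and the running time is polynomial in $N$. We have $n^{-n}\le2^{-Cn}$ once $N$ exceeds a constant, and smaller formulas are solved directly. The second statement is Proposition~\ref{pr:gauss}.
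\end{proof}

\begin{remark}
Accuracy $n^{-n}$ asks for only $n\log_2n$ binary digits. Unless $\mathrm P=\mathrm{NP}$, Theorem~\ref{th:dichotomy} therefore excludes every formula that can be evaluated in time polynomial in $|\bL|$ and the number of digits, whatever special functions it contains. This applies to a non-Gaussian law however many of its moments agree with those of a Gaussian law.
\end{remark}

A constant value of $\ell$ gives a quantitative bound. The counting exponential time hypothesis (\#ETH) states that, for some $a>0$, no deterministic algorithm counts the satisfying assignments of 3-CNF formulas with $v$ variables in time $O(2^{av})$. The randomized exponential time hypothesis (rETH) states the same for deciding satisfiability with error probability at most $1/3$. By sparsification (\cite{ipz} and \cite[Theorem 1.1]{dell}), the number of variables may be replaced by the number of clauses, with a different constant. Each hypothesis thus yields $\alpha_0>0$ such that its task cannot be done in time $O(2^{\alpha_0N})$.

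\begin{theorem}\label{th:eth}
Fix $\delta\in(0,1/2]$, and suppose that $\nu$ satisfies Assumption~\ref{as} and is not Gaussian. Under \#ETH, there is $\alpha>0$ such that no deterministic algorithm, given an admissible $\bL$ and $\varepsilon\in\{2^{-1},2^{-2},\dots\}$, computes $F(\bL)$ within $\varepsilon$ in time
\[
|\bL|^{O(1)}\,2^{\alpha n}\varepsilon^{-\alpha}.
\]
Under rETH, the same holds for randomized algorithms with success probability at least $2/3$. Both statements remain true when the number of nonzero entries per row of $\bL$ is bounded by a suitable constant.
\end{theorem}

\begin{proof}
Fix $\ell$ so large that $d\log_2\ell/(\ell-1)\le\alpha_0/4$. By \eqref{eq:n}, $n\le C'N$ for some $C'$ independent of $N$. Put $\alpha=\alpha_0/(4C'(1+C))$. Using the supposed algorithm as the oracle in Proposition~\ref{pr:reduction}, we could count satisfying assignments in time
\[
2^{\alpha_0N/4}\,2^{\alpha(1+C)n}N^{O(1)}\le2^{\alpha_0N/2}N^{O(1)},
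\]
a contradiction. In the randomized case, answer each query by the median of $O(N)$ independent runs. All $2^{O(N)}$ answers are then accurate with probability at least $2/3$.
\end{proof}

\section{Applications of the Lower Bounds}

\subsection{Linear Estimation}

Consider the model $\mathbf y=\bH\mathbf s+\mathbf e$. The signal $\mathbf s$, the noise $\mathbf e$ and the matrix $\bH$ are independent, and $\bH$ is known to the estimator. The signal and the noise are centered, with covariances $\sigma_s^2\bI_m$ and $\bL^{-1}$. As in \cite[Section III]{elkhalil}, the average squared errors of the BLUE and of the LMMSE estimator are
\[
\E\Tr\bS^{-1}\qquad\text{and}\qquad\E\Tr(\sigma_s^{-2}\bI_m+\bS)^{-1}.
\]

\begin{corollary}\label{co:est}
Fix $m$, and let the entries of $\bH$ be i.i.d.\ copies of a non-Gaussian variable $h$. The lower bounds of Theorems~\ref{th:dichotomy} and~\ref{th:eth} hold for:
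\begin{enumerate}
\item the LMMSE error, at every fixed rational $\sigma_s^2>0$;
\item the BLUE error and every inverse moment of fixed order, provided that $\sup_{a\in\C}\mathbb P(|h-a|\le t)=O(t)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $h$ takes at least two values, the support of a row spans $\C^m$. It remains to check finiteness in the second case. The number $\lambda_{\min}(\bH_0^*\bH_0)^{-1}$ is at most the sum of the inverse squared distances from each row of $\bH_0$ to the span of the others. The distance for row $\bh_i$ is at least $|\bh_i\bv|$, for a unit vector $\bv$ that depends only on the other rows. Some coordinate of $\bv$ has modulus at least $m^{-1/2}$, so $\mathbb P(|\bh_i\bv|\le t)=O(t)$. Hence $\mathbb P(\lambda_{\min}(\bH_0^*\bH_0)\le t)=O(t^{1/2})$. With $n_0=(2r+1)m$ rows, independence of the square blocks gives $\mathbb P(\lambda_{\min}(\bH^*\bH)\le t)=O(t^{r+1/2})$. The inverse moment of order $r$ is therefore finite.
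\end{proof}

The first statement covers BPSK, QPSK and QAM pilots. The second covers constant-modulus entries with uniform phase, and all non-Gaussian entries with a bounded density. Nakagami fading with uniform phase and shape parameter greater than one is an example.

\subsection{Ergodic Mutual Information}

The ergodic mutual information of the channel $\bL^{1/2}\bH$ with white Gaussian input and unit noise is
\[
\E\log\det(\bI_m+\sigma_s^2\bS)=m\log\sigma_s^2-F(\bL),
\]
with $r=0$ and $z=\sigma_s^{-2}$. Both lower bounds therefore apply to it at every fixed rational $\sigma_s^2>0$, for every non-Gaussian row law whose support spans $\C^m$ and for which $\E\log(1+\|\bh\|)<\infty$.

\subsection{Monte Carlo Simulation}

The polynomial dependence on $1/\varepsilon$ in Theorem~\ref{th:eth} is matched by simulation, apart from the value of the exponent.

\begin{proposition}
Let Assumption~\ref{as} hold with $r\ge1$, and let $\bL$ be admissible of size $n\ge2n_0$. The average of $\Tr(z\bI_m+\bS)^{-r}$ over $O(\varepsilon^{-2})$ independent draws of $\bH$ is within $\varepsilon$ of $F(\bL)$ with probability at least $2/3$.
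\end{proposition}

\begin{proof}
Let $\bH'$ and $\bH''$ be disjoint blocks of $n_0$ rows. Let $\lambda'$ and $\lambda''$ be the smallest eigenvalues of $z\bI_m+(\bH')^*\bH'$ and $z\bI_m+(\bH'')^*\bH''$. Since $\bL\succeq\bI_n/2$, the square of the trace is at most $m^24^r(\lambda'\lambda'')^{-r}$. By independence, its mean is bounded by a constant, and Chebyshev's inequality applies.
\end{proof}

For a non-Gaussian law that can be sampled efficiently, a better method may thus lower the exponent $2$. Under rETH, no method can lower it below $\alpha$.

\section{Conclusion}

Among models with i.i.d.\ rows and a fixed number of columns, a finite inverse moment of $\bH^*\bL\bH$ is \#P-hard to compute within $n^{-n}$ for every non-Gaussian law, even near $\bL=\bI$. The same problem takes polynomial time for Gaussian laws with rational parameters. Unless $\mathrm P=\mathrm{NP}$, the Gaussian assumption in \cite{elkhalil} is therefore necessary, within this class, for an efficient exact formula valid for all $\bL$. The lower bounds concern the worst case over complex Hermitian matrices. They do not cover the restriction to real, Toeplitz or diagonal $\bL$, and in particular not the exponential window studied in \cite{elkhalil}. We have also not determined the best exponent $\alpha$.

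\section*{Appendix A\\ Proof of Proposition~\ref{pr:cayley}}

First let $\bA$ be Hermitian with $\|\bA\|\le1/2$, and fix $\bH$ with $\bM$ invertible. Put
\[
\bB=z\bI_m+\bH_0^*\bH_0+\bH_1^*(\bI-\bA)\bH_1\succ0,\qquad\bC=\bH_0\bB^{-1}\bH_0^*.
\]
For a small $m\times m$ matrix $\bX$,
\begin{equation}\label{eq:logdet}
-\log\det(\bB-\bH_0^*\bX\bH_0)=-\log\det\bB+\sum_{j\ge1}\frac1j\Tr(\bX\bC)^j.
\end{equation}
Take $\bX=\bX_\sigma(\xi)$. Only $j=m$ contributes to the coefficient of $\xi_1\cdots\xi_m$, and
\[
\Tr(\bX\bC)^m=\sum_{i_1,\dots,i_m}\ \prod_{a=1}^m\xi_{i_a}C_{\sigma(i_a),i_{a+1}},\qquad i_{m+1}=i_1.
\]
An ordering of $1,\dots,m$ defines an $m$-cycle $\gamma$, and each $m$-cycle arises from $m$ orderings. The coefficient of $\xi_1\cdots\xi_m$ in \eqref{eq:logdet} is therefore $\sum_\gamma\prod_iC_{\sigma(i),\gamma(i)}$. Multiplying by $\sgn(\sigma)$ and summing over $\sigma$ gives
\begin{equation}\label{eq:cay0}
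\sum_\gamma\sgn(\gamma)\det\bC=(-1)^{m-1}(m-1)!\,\frac{|\det\bH_0|^2}{\det\bB}.
\end{equation}
This is the logarithmic case of Cayley's identity \cite{cayley}.

For $r\ge1$, apply $(-\partial_z)^r/(r-1)!$ to \eqref{eq:logdet} and \eqref{eq:cay0}, with $\bH$ still fixed. This is allowed also at $z=0$, because $\bB\succ0$. The left-hand side of \eqref{eq:logdet} becomes $\Tr(\bB-\bH_0^*\bX\bH_0)^{-r}$. For every $r\ge0$,
\[
(-\partial_z)^r\frac1{\det\bB}=\frac1{\pi^m}\int_{\C^m}\|\bv\|^{2r}e^{-\bv^*\bB\bv}d\bv,
\]
where $\bv^*\bB\bv=z\|\bv\|^2+\|\bH_0\bv\|^2+\|\bx\|^2-\bx^*\bA\bx$.

We now take expectations. The coefficient of $\xi_1\cdots\xi_m$ is a Cauchy integral over $|\xi_i|=1/2$, so its extraction commutes with the expectation by \eqref{eq:dom}. On the other side, we use Tonelli's theorem and the independence of $\bH_0$ and $\bH_1$. The result is
\begin{equation}\label{eq:gen}
\sum_{k\ge0}D_k(\bA)=(-1)^{m-1}\int_{\C^m}w(\bv)\,\E\,e^{-\|\bx\|^2+\bx^*\bA\bx}\,d\bv,
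\end{equation}
and the left-hand side is finite. The choice $\bA=\bI/2$ shows that $\int w(\bv)\,\E e^{-\|\bx\|^2/2}d\bv<\infty$. This bound lets us expand $e^{\bx^*\bA\bx}$ in \eqref{eq:gen} and integrate term by term. It also gives absolute convergence in \eqref{eq:cayley} for every $\bA$.

Since $D_k$ is homogeneous of degree $k$, comparing degrees proves \eqref{eq:cayley} for Hermitian $\bA$. Both sides are polynomials in the entries of $\bA$, and a polynomial that vanishes on all Hermitian matrices is zero. Hence \eqref{eq:cayley} holds for all complex $\bA$. \hfill$\square$

\section*{Appendix B\\ Proof of Proposition~\ref{pr:count}}

We start with a moment identity.

\begin{lemma}\label{lem:gadget}
Let the coordinates of $\bx$ be i.i.d.\ with law $\nu_{\bv}$, and write $\kappa=\kappa_{p,q}(\bv)$. Let $0\le a_e<\ell$ be integers with $\sum_ea_e=k$. Then
\[
\E\prod_eQ_e^{a_e}=\begin{cases}Z\,(\ell^{d-1}|\kappa|)^{2N},&\text{if }a_e=1\text{ for all }e,\\0,&\text{otherwise.}\end{cases}
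\]
\end{lemma}

\begin{proof}
A character $g\mapsto\prod_cg_c^{b_c}$ of $\mathcal G$ is trivial if and only if all $b_c$ are congruent modulo $\ell$. Sufficiency is clear. For necessity, test it on elements with two coordinates equal to $e^{2\pi\mathrm i/\ell}$ and $e^{-2\pi\mathrm i/\ell}$ and all others equal to one.

Fix a node $u$, and let $e(u,c)$ be its edge of color $c$. For $g'\in\mathcal G$, replace every $x_{u,\rho,g}$ by $x_{u,\rho,g/g'}$. This permutation preserves the law of $\bx$. It multiplies $y_{u,c,s}$ by $g'_c$, and so it multiplies $\prod_eQ_e^{a_e}$ by $\prod_c(g'_c)^{a_{e(u,c)}}$. If the expectation is nonzero, the exponents around $u$ must be congruent modulo $\ell$. They are smaller than $\ell$, so they are equal. The graph is connected, so all $a_e$ are equal. Their sum is the number of edges, so they all equal one.

In that case, expand \eqref{eq:Q} and use the independence of distinct nodes:
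\begin{equation}\label{eq:expand}
\E\prod_eQ_e=\sum_{\text{labelings }(s_e)}\ \prod_u\E\prod_{c=1}^dy_{u,c,s_{e(u,c)}}.
\end{equation}
Fix $u$, labels $s_1,\dots,s_d$ and a nonempty set $I$ of colors. By multilinearity and independence, the joint cumulant of $(y_{u,c,s_c})_{c\in I}$ equals the joint cumulant of $(x^{[c]})_{c\in I}$ for a single coordinate, multiplied by
\[
\#\{\rho\in R_u:\rho_c=s_c\text{ for all }c\in I\}\cdot\sum_{g\in\mathcal G}\prod_{c\in I}g_c.
\]
The last sum is $\ell^{d-1}$ if $I$ contains all colors and zero otherwise. In the expansion of $\E\prod_cy_{u,c,s_c}$ into cumulants, only the partition with one block remains. This moment is therefore zero if $(s_1,\dots,s_d)\notin R_u$. Otherwise it is $\ell^{d-1}\kappa$ at a left node and $\ell^{d-1}\bar\kappa$ at a right node. Substitution in \eqref{eq:expand} proves the lemma.
\end{proof}

The polynomial $P_{m+k}(\bX_\sigma(\xi)\oplus\bA(\omega))$ is homogeneous of degree $m+k$ in $(\xi,\omega)$. A monomial survives the averaging in \eqref{eq:W} if and only if every $\xi_i$ has an odd exponent and every $\omega_j$ has an exponent congruent to $k_j$ modulo $k_j+1$. These exponents are then at least $1$ and $k_j$ respectively. Since $\sum_jk_j=k$, all of them attain these lower bounds. Thus $W$ is the coefficient of $\prod_j\omega_j^{k_j}$ in $D_k(\bA(\omega))$.

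By Proposition~\ref{pr:cayley},
\[
D_k(\bA(\omega))=\frac{(-1)^{m-1}}{k!}\int_{\C^m}w(\bv)L(\bv)^{n-m}\,\E_{\bv}\Big(\sum_j\omega_j\sum_{e\in E_j}Q_e\Big)^kd\bv,
\]
where $\E_{\bv}$ refers to i.i.d.\ coordinates with law $\nu_{\bv}$. A product $\prod_eQ_e^{a_e}$ contributes to the required coefficient only if $\sum_{e\in E_j}a_e=k_j$ for all $j$. This forces $a_e<\ell$, so Lemma~\ref{lem:gadget} applies. The only product left is $\prod_eQ_e$, with multinomial coefficient $k!$. Hence $W=(-1)^{m-1}Z\Theta$.

The expression \eqref{eq:Theta} does not involve the lists. If every list contains only the all-zero pattern, then $Z=1$, and absolute convergence shows that $\Theta$ is finite. Finally, the integrand in \eqref{eq:Theta} is nonnegative, so Lemma~\ref{lem:cumulant} gives
\[
\Theta\ge\operatorname{vol}(U)\,\eta^{1+(n-m)+2N}\ge\operatorname{vol}(U)\,\eta^{2n}\ge2^{-C_1n}.
\]
\hfill$\square$

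\section*{Appendix C\\ Proof of Proposition~\ref{pr:reduction}}

By decreasing $\delta$, we may assume that it is rational and at most $1/32$. Put $j=m+k$ and $\Delta=d\,4^d\ell^{d-1}$, and let $J\ge n$ be an integer to be chosen. Note that $j\le n$.

Let $\bY=\bX_\sigma(\xi)\oplus\bA(\omega)$ be one of the matrices in \eqref{eq:W}. Each node has $d$ edges and $4^d\ell^{d-1}$ coordinates. Every row and every column of $\bY$ therefore has at most $\Delta$ nonzero entries, with moduli summing to at most $\Delta$. In particular, $\|\bY\|\le\Delta$.

\emph{1) Passage to Hermitian matrices.} For $a=0,\dots,j$, put
\[
\zeta_a=e^{\pi\mathrm ia/(j+1)},\qquad\bY_a=\frac{\delta}{4\Delta}\big(\zeta_a\bY+\bar\zeta_a\bY^*\big).
\]
The matrix $\bY_a$ is Hermitian, and $\|\bY_a\|\le\delta/2\le1/64$. The numbers $\zeta_a^{-2}$ are the roots of unity of order dividing $j+1$, and $P_j(\bY+t\bY^*)$ has degree at most $j$ in $t$. Hence
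\begin{equation}\label{eq:polar}
P_j(\bY)=\frac1{j+1}\sum_{a=0}^jP_j(\bY+\zeta_a^{-2}\bY^*)=\Big(\frac{4\Delta}\delta\Big)^j\frac1{j+1}\sum_{a=0}^j\zeta_a^{-j}P_j(\bY_a).
\end{equation}

\emph{2) Interpolation.} The number $P_j(\bY_a)$ is the coefficient of $t^j$ in
\[
\phi(t)=F(\bI_n)+\sum_{l=1}^JP_l(\bY_a)t^l.
\]
By \eqref{eq:taylor}, $|P_l(\bY_a)|\le K32^{-l}$. Thus $|F(\bI_n-t\bY_a)-\phi(t)|\le K32^{-J}$ on $[0,1]$.

For $t=0,1/J,\dots,1$, round $\bI_n-t\bY_a$ to a Hermitian matrix with $O(J)$-bit entries, keeping its zero entries, with error at most $\min(32^{-J},\delta/2)$ in spectral norm. The rounded matrix is admissible and has at most $2\Delta+1$ nonzero entries per row. Query the oracle there with accuracy $32^{-J}$. By the Lipschitz bound of Lemma~\ref{lem:analytic}, the answer is within $(5K+1)32^{-J}$ of $\phi(t)$.

The Lagrange polynomial of the node $i/J$ is $\prod_{l\ne i}(Jt-l)/(i-l)$. The moduli of its coefficients sum to at most $(2J)^J/(i!\,(J-i)!)$. Summing over $i$ gives
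\[
\frac{(4J)^J}{J!}\le(4e)^J<16^J.
\]
Interpolation of the answers therefore yields $P_j(\bY_a)$ within $(5K+1)2^{-J}$.

\emph{3) Recovery of the count.} Insert these values in \eqref{eq:polar} and \eqref{eq:W}, with the roots of unity computed to $O(J)$ bits. We obtain $W$ within
\begin{equation}\label{eq:err}
m!\,(5K+2)\,(4\Delta/\delta)^{m+k}\,2^{-J}.
\end{equation}
Since $k=dN$ and $n-m=2N\Delta/d$, we have $(m+k)\log(4\Delta/\delta)=O(n)$, uniformly in $N$ and $\ell$. By Proposition~\ref{pr:count}, there is then an integer constant $C_2\ge1$ such that $J=C_2n$ makes \eqref{eq:err} at most $2^{-n-3}\Theta$.

Carry out the computation twice on the same graph. First use the lists of the formula, and then use the lists that contain only the all-zero pattern. Up to a common sign, the results are $Z\Theta+\epsilon_1$ and $\Theta+\epsilon_2$, with $|\epsilon_1|,|\epsilon_2|\le2^{-n-3}\Theta$. Here $Z\le2^N\le2^n$ is the number of satisfying assignments, and
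\[
\left|\frac{Z\Theta+\epsilon_1}{\Theta+\epsilon_2}-Z\right|\le\frac{(1+2^n)2^{-n-3}}{7/8}<\frac12.
\]
Rounding the real part of the quotient gives $Z$. The oracle accuracy is $2^{-Cn}$ with $C=5C_2$. The number of queries is $2\,m!\,2^m|\Omega|(j+1)(J+1)$, where $|\Omega|\le\ell^{\lceil dN/(\ell-1)\rceil}$, and the remaining work is $n^{O(1)}$ per query. \hfill$\square$

\section*{Appendix D\\ Proof of Proposition~\ref{pr:gauss}}

We may assume that $n$ is large. For each of finitely many sizes, the required accuracy is a constant and $F$ is uniformly continuous on $\|\bL-\bI_n\|\le1/2$, so a finite table suffices.

Write $F(\bL)=\E\Tr f(z\bI_m+\bS)$, where $f(x)=x^{-r}$ for $r\ge1$ and $f(x)=-\log x$ for $r=0$. We replace $f$ by a polynomial whose expected trace can be computed exactly. Put
\[
\beta=n^{-2n_0},\qquad R=n^{2n_0+6},\qquad J=n^{2n_0+5}.
\]
With $T_J$ the Chebyshev polynomial of degree $J$, let
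\[
V(x)=T_J\Big(\frac{R+\beta-2x}{R-\beta}\Big)\Big/\,T_J\Big(\frac{R+\beta}{R-\beta}\Big).
\]
Since $V(0)=1$, the function
\[
\hat f(x)=\begin{cases}\big((1-V(x))/x\big)^r,&r\ge1,\\[2pt]-\int_1^x(1-V(t))\,dt/t,&r=0,\end{cases}
\]
is a polynomial with rational coefficients and degree at most $(r+1)J$. The error $f-\hat f$ equals $x^{-r}(1-(1-V(x))^r)$ for $r\ge1$ and $-\int_1^xV(t)\,dt/t$ for $r=0$. We bound the contribution of the eigenvalues of $z\bI_m+\bS$ in three ranges.

\emph{1) Eigenvalues in $[\beta,R]$.} The denominator of $V$ is at least $\frac12e^{2J\sqrt{\beta/R}}=\frac12e^{2n^2}$, and the numerator has modulus at most one. The contribution is at most $n^{O(1)}e^{-2n^2}$.

\emph{2) Eigenvalues below $\beta$.} For large $n$, these occur only if $z=0$, and then $r\ge1$. In this range $0\le V\le1$, so $|f-\hat f|\le x^{-r}$. Take $b=\lfloor n/n_0\rfloor$ disjoint blocks of $n_0$ rows, and let $\lambda_1,\dots,\lambda_b$ be the smallest eigenvalues of their $m\times m$ Gram matrices. They are i.i.d., and $\lambda_{\min}(\bS)\ge\lambda_i/2$ for each $i$. By Markov's inequality, the contribution is at most
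\[
m\,2^r\,\E\lambda_1^{-r}\cdot\mathbb P(\lambda_1<2\beta)^{b-1}\le2^{O(n)}\beta^{b-1}\le2^{O(n)}n^{-2n}.
\]

\emph{3) Eigenvalues above $R$.} The bound $|T_J(y)|\le(2|y|)^J$ for $|y|\ge1$ gives
\[
|V(x)|\le(8x/R)^J\le e^{3Jx/R}=e^{3x/n}.
\]
The rows are Gaussian and $\Tr\bS\le\frac32\sum_i\|\bh_i\|^2$, so $\E e^{a\Tr\bS}\le2^n$ for some constant $a>0$. For large $n$, we have $|f(x)-\hat f(x)|=O(e^{ax/2})$ when $x>R$. The contribution is thus $O(2^ne^{-aR/2})$.

All three contributions are $o(n^{-n})$. It remains to compute $\E\Tr\hat f(z\bI_m+\bS)$. This is a rational linear combination of joint moments, of order at most $(r+1)J$, of the $m^2$ real coordinates of $\bS$. Each coordinate is a quadratic form $\mathbf g^t\bB_i\mathbf g$ with $\bB_i$ rational and symmetric. Here $\mathbf g\in\mathbb R^{2mn}$ lists the real and imaginary parts of $\bH$, and it is Gaussian with rational mean $\boldsymbol\mu$ and covariance $\bC$. For $\bB=\sum_{i=1}^{m^2}t_i\bB_i$ and small $t_i$, the Gaussian integral gives
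\[
\log\E\,e^{\mathbf g^t\bB\mathbf g}=\sum_{l\ge1}2^{l-1}\Big(\frac1l\Tr(\bC\bB)^l+\boldsymbol\mu^t\bB(\bC\bB)^{l-1}\boldsymbol\mu\Big).
\]
The moments are obtained by exponentiating this series up to degree $(r+1)J$. The number of variables is fixed and the degree is polynomial in $n$. There are thus polynomially many coefficients, each a rational number of length $|\bL|^{O(1)}$, and they can be computed exactly in time $|\bL|^{O(1)}$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{alfano} G. Alfano, A. M. Tulino, A. Lozano, and S. Verd\'u, ``Capacity of MIMO channels with one-sided correlation,'' in \emph{Proc. ISSSTA}, 2004.

\bibitem{marzetta} T. L. Marzetta, G. H. Tucci, and S. H. Simon, ``A random matrix-theoretic approach to handling singular covariance estimates,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011. arXiv:1010.0601.

\bibitem{elkhalil} K. Elkhalil, A. Kammoun, T. Y. Al-Naffouri, and M.-S. Alouini, ``Analytical derivation of the inverse moments of one-sided correlated Gram matrices with applications,'' \emph{IEEE Trans. Signal Process.}, vol. 64, no. 10, pp. 2624--2635, 2016. arXiv:1507.00629.

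\bibitem{silverstein} J. W. Silverstein and Z. D. Bai, ``On the empirical distribution of eigenvalues of a class of large dimensional random matrices,'' \emph{J. Multivariate Anal.}, vol. 54, pp. 175--192, 1995.

\bibitem{hachem} W. Hachem, P. Loubaton, and J. Najim, ``A CLT for information-theoretic statistics of Gram random matrices with a given variance profile,'' \emph{Ann. Appl. Probab.}, vol. 18, 2008. arXiv:0706.0166.

\bibitem{nongaussian} ``Mutual information and outage analysis of correlated non-Gaussian MIMO channels,'' preprint, arXiv:2612.10334, 2026.

\bibitem{mourtada} J. Mourtada, ``Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices,'' \emph{Ann. Statist.}, vol. 50, 2022. arXiv:1912.10754.

\bibitem{jerrum} M. Jerrum and A. Sinclair, ``Polynomial-time approximation algorithms for the Ising model,'' \emph{SIAM J. Comput.}, vol. 22, pp. 1087--1116, 1993.

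\bibitem{goldberg} L. A. Goldberg, M. Grohe, M. Jerrum, and M. Thurley, ``A complexity dichotomy for partition functions with mixed signs,'' \emph{SIAM J. Comput.}, vol. 39, 2010. arXiv:0804.1932.

\bibitem{moore} C. Moore and A. Russell, ``Circuit partitions and \#P-complete products of inner products,'' preprint, arXiv:1001.2314, 2010.

\bibitem{lloyd} S. Lloyd and S. L. Braunstein, ``Quantum computation over continuous variables,'' \emph{Phys. Rev. Lett.}, vol. 82, pp. 1784--1787, 1999.

\bibitem{cayley} S. Caracciolo, A. D. Sokal, and A. Sportiello, ``Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians,'' \emph{Adv. Appl. Math.}, vol. 50, pp. 474--594, 2013.

\bibitem{valiant} L. G. Valiant, ``The complexity of enumeration and reliability problems,'' \emph{SIAM J. Comput.}, vol. 8, pp. 410--421, 1979.

\bibitem{holant} J.-Y. Cai, P. Lu, and M. Xia, ``Holant problems and counting CSP,'' in \emph{Proc. ACM STOC}, 2009.

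\bibitem{curticapean} R. Curticapean, ``Block interpolation: A framework for tight exponential-time counting complexity,'' \emph{Inform. and Comput.}, vol. 261, 2018. arXiv:1511.02910.

\bibitem{ipz} R. Impagliazzo, R. Paturi, and F. Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. System Sci.}, vol. 63, pp. 512--530, 2001.

\bibitem{dell} H. Dell, T. Husfeldt, D. Marx, N. Taslaman, and M. Wahl\'en, ``Exponential time complexity of the permanent and the Tutte polynomial,'' \emph{ACM Trans. Algorithms}, vol. 10, 2014. arXiv:1206.1775.

\end{thebibliography}
\end{document}
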